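# Sharp bounds on single-multiplier conditions for ε-weak local quasi-efficiency in D.C. vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gadhi and Zerrifi (2025) derived ε-weak local quasi-efficiency from an inclusion of α-subdifferentials that involves one multiplier and an interval of levels α. We measure how far this condition is from being necessary, and how far the interval can be thinned. Consider unconstrained problems with locally Lipschitz data, whose subtracted part has Lipschitz constant $L$, and points that are quasi-efficient with tolerance $\theta$. If the decision and objective spaces have dimension at least two, then the condition needs, in the worst case, a tolerance of at least $\sqrt{\theta^2+L^2}$, whatever the norm and the solid ordering cone. For objective spaces of finite dimension $m\ge2$, this bound is exact in inner product spaces, and the best upper bound valid in all normed spaces is $\theta+2(1-1/m)L$. For separable or reflexive decision spaces, we give an exact formula for the worst case over all $m$. In the same spaces, we find the exact loss caused by checking only a prescribed set of levels accumulating at zero.

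**Keywords:** D.C. mappings; ε-weak quasi-efficient solutions; optimality conditions; sharp constants; radius ratio.

## 1. Introduction

An approximate solution comes with a tolerance, and an optimality condition can be judged by the tolerance that it is able to confirm. For quasi-solutions, which go back to Loridan (1982), the tolerance is the coefficient of a perturbation $\|x-\overline x\|$. The gap between a sufficient condition and a necessary one then becomes a number, which one may try to compute.

For scalar differences of convex (D.C.) functions, this gap is well understood. Hiriart-Urruty (1989) characterized global minimizers by an inclusion between α-subdifferentials, required at every level $\alpha\ge0$. Dür (2003) showed that the inclusion at small levels is sufficient, but not necessary, for local minimality. Later, Bomze and Lemaréchal (2010) restored necessity by perturbing the inclusion slightly. With several objectives or constraints, one must also choose a multiplier. Competing forms of the multiplier rule were examined by Luderer and Rösiger (1990) in quasidifferential calculus. Recently, Tuyen, Dao and Nghi (2026) gave a weak Pareto solution of a problem of D.C. type that is not strongly stationary.

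Our starting point is the work of Gadhi and Zerrifi (2025) on the problem

$$(P):\quad\begin{cases}K-\mathrm{Min}& G(x)-H(x)\\ \text{subject to:}& x\in C,\quad G_1(x)-H_1(x)\in-K_Z.\end{cases}$$

Here $C$ is a closed convex subset of a normed space $X$. The maps $G,H:X\to Y$ and $G_1,H_1:X\to Z$ are convex with respect to closed, convex, pointed and solid cones $K$ and $K_Z$. Their Theorem 1 is a necessary condition for ε-weak local quasi-efficiency, whose multipliers depend on the chosen subgradients. Their Theorem 2 is a sufficient condition at a feasible point $\overline x$. It asks for a *single* pair $y^*\in K^*\setminus\{0\}$, $z^*\in K_Z^*$ such that $\langle z^*,G_1(\overline x)-H_1(\overline x)\rangle=0$ and

$$\partial_\alpha(y^*\circ H+z^*\circ H_1)(\overline x)\subseteq\partial_\alpha\big(y^*\circ G+z^*\circ G_1+\langle y^*,\varepsilon\rangle\|\cdot-\overline x\|\big)(\overline x)\tag{1}$$

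for *all* $\alpha$ in some interval $[0,\gamma]$, $\gamma>0$.

Two questions arise. By how much must $\varepsilon$ be enlarged for this condition to become necessary? And what is lost if (1) is checked only on a thin set of levels?

We answer the first question for unconstrained problems with locally Lipschitz data. Fix $e\in\operatorname{int}K$, let $\overline x$ be $\theta e$-weak local quasi-efficient, and let $L$ be a local Lipschitz constant of $H$, measured in units of $e$. The worst-case threshold $\lambda$ above which the condition holds with $\varepsilon=\lambda e$ behaves as follows.

- It is at least $\sqrt{\theta^2+L^2}$ whenever $\dim X\ge2$ and $\dim Y\ge2$. Equality holds if, moreover, $X$ is an inner product space and $\dim Y<\infty$.
- It is at most $\theta+2(1-1/m)L$ if $\dim Y=m$, and at most $\theta+2L$ in general. Both bounds are attained.
- If $X$ is separable or reflexive, its supremum over finite-dimensional $Y$ equals a geometric modulus of $X^*$. For reflexive $X$ and $\theta=0$, this is $L$ times the radius ratio of Amir and Franchetti (1984), taken over finite sets. The latter formula can fail without reflexivity.

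For the second question, in separable or reflexive spaces, the exact loss is the product of a Lipschitz constant, a constant of $X$, and an explicit function of the gaps in the set of levels. We know of no earlier determination of either loss.

Several of our tools are borrowed. Lemma 1 adapts the arguments of Dür (2003) and of Bomze and Lemaréchal (2010). Combining Carathéodory's theorem with a defect in Jensen's inequality is in the spirit of Aubin and Ekeland (1976). The area argument in Theorem 1 is modelled on Nordlander (1960). Convex functions built from weak\* convergent sequences were used by Borwein and Fabian (1993) to separate Gâteaux from Fréchet differentiability.

Section 2 contains the definitions and four lemmas. The first question is treated in Section 3 and the second in Section 4. Section 5 lists what remains open.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real normed space and $B^*$ is the closed unit ball of $X^*$. The space $Y\neq\{0\}$ is a Hausdorff topological vector space, ordered by a closed, convex and pointed cone $K$, and $e\in\operatorname{int}K$ is fixed. The symbol $Y$ includes the choice of $K$ and $e$. When we write $Y=\mathbb R^m$, we mean $K=\mathbb R^m_+$ and $e=(1,\dots,1)$. With $K^*$ the positive dual cone, put

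$$\Sigma:=\{y^*\in K^*:\langle y^*,e\rangle=1\}.$$

By separation, $y\notin-\operatorname{int}K$ if and only if $\langle y^*,y\rangle\ge0$ for some $y^*\in\Sigma$. Likewise, $y\le0$ if and only if $\langle y^*,y\rangle\le0$ for all $y^*\in\Sigma$.

A map $H:X\to Y$ is *$L$-Lipschitz near $\overline x$* if $H(x)-H(x')\le L\|x-x'\|e$ for all $x,x'$ near $\overline x$. Write $F:=G-H$. For $\varepsilon\in K$, a feasible point $\overline x$ is *ε-weak local quasi-efficient* if

$$F(x)-F(\overline x)+\varepsilon\|x-\overline x\|\notin-\operatorname{int}K$$

for all feasible $x$ near $\overline x$.

After translations, we assume that $\overline x=0$ and $G(0)=H(0)=0$. After dividing the data by $L>0$, we assume that $L=1$. For a convex function $h:X\to\mathbb R$ with $h(0)=0$,

$$\partial_\alpha h(0)=\{b\in X^*:\langle b,x\rangle-\alpha\le h(x)\ \text{ for all }x\in X\}.$$

If $h$ is 1-Lipschitz near $0$ and $x$ is close to $0$, then $\emptyset\ne\partial h(x)\subseteq B^*$, and

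$$b\in\partial h(x)\ \Longrightarrow\ b\in\partial_\alpha h(0),\quad\text{where }\alpha=\langle b,x\rangle-h(x)\in[0,2\|x\|].\tag{2}$$

In particular, weak\* limits of subgradients at points tending to $0$ belong to $\partial h(0)$.

**Definition 1** *Let $\theta\ge0$. A pair $(G,H)$ of $K$-convex maps is $\theta$-admissible if $G$ is Lipschitz near $0$, with any constant, $H$ is 1-Lipschitz near $0$, and $0$ is $\theta e$-weak local quasi-efficient for the unconstrained minimization of $G-H$.*

*Its certified tolerance $c(G,H)$ is the infimum of all $\lambda\ge0$ for which there are $y^*\in\Sigma$ and $\gamma>0$ with*

$$\partial_\alpha(y^*\circ H)(0)\subseteq\partial_\alpha(y^*\circ G+\lambda\|\cdot\|)(0),\quad\forall\alpha\in[0,\gamma].\tag{3}$$

*Finally, set*

$$\Phi(X,Y,\theta):=\sup\{c(G,H):(G,H)\text{ is }\theta\text{-admissible}\},\qquad\Phi(X,\theta):=\sup_{\dim Y<\infty}\Phi(X,Y,\theta).$$

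Condition (3) is the unconstrained form of (1), with $\varepsilon=\lambda e$. It holds for every $\lambda>c(G,H)$. For a general Lipschitz constant, the worst-case threshold is $L\,\Phi(X,Y,\theta/L)$.

**Remark 1** *The upper bounds below apply to every $\varepsilon\in K$. If $\varepsilon\ge\theta e$, which always holds for $\theta=0$, we can absorb $(\varepsilon-\theta e)\|\cdot\|$ into $G$. An ε-weak local quasi-efficient point then satisfies the sufficient condition with $\varepsilon+(\lambda-\theta)e$, for every $\lambda>\Phi(X,Y,\theta)$.*

In the next three lemmas, $(G,H)$ is $\theta$-admissible and $c:=c(G,H)$. We denote by $U$ an open ball about $0$ on which the requirements of Definition 1 hold.

**Lemma 1** *One has*

$$c=\max\Big\{0,\ -\sup_{y^*\in\Sigma}\ \liminf_{x\to0}\frac{\langle y^*,F(x)\rangle}{\|x\|}\Big\}.$$

**Proof** Fix $y^*\in\Sigma$, and put $g=y^*\circ G$ and $h=y^*\circ H$. If (3) holds, then (2) gives

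$$g(x)+\lambda\|x\|\ge\langle b,x\rangle-\alpha=h(x)$$

for small $x$. The lower limit is therefore at least $-\lambda$.

Conversely, suppose that $\lambda>0$ and that the lower limit exceeds $-\lambda$. There are $\lambda'\in[0,\lambda)$ and $r>0$ such that $h(x)\le g(x)+\lambda'\|x\|$ for $\|x\|\le r$. Let $0\le\alpha\le(\lambda-\lambda')r$ and $b\in\partial_\alpha h(0)$. The inequality $\langle b,x\rangle-\alpha\le g(x)+\lambda\|x\|$ is immediate for $\|x\|\le r$. For $\|x\|>r$, it follows from convexity, since

$$g(x)+\lambda'\|x\|\ge\frac{\|x\|}{r}\,h\Big(\frac{rx}{\|x\|}\Big)\ge\langle b,x\rangle-\frac\alpha r\|x\|.$$

Thus (3) holds. ∎

**Lemma 2** *Let $x_1,\dots,x_k\in U\setminus\{0\}$, and let $w_j\ge0$ have sum one. Put*

$$d:=\sum_jw_j\frac{x_j}{\|x_j\|},\qquad t:=\Big(\sum_j\frac{w_j}{\|x_j\|}\Big)^{-1}.$$

*If $\sum_jw_jF(x_j)/\|x_j\|\le-\lambda e$, then there is $y^*\in\Sigma$ such that $h=y^*\circ H$ satisfies*

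$$\lambda\le\theta\|d\|+\sum_jw_j\frac{h(x_j)}{\|x_j\|}-\frac{h(td)}t.\tag{4}$$

**Proof** The numbers $p_j=tw_j/\|x_j\|$ have sum one, so $td=\sum_jp_jx_j\in U$. By quasi-efficiency, $\langle y^*,F(td)\rangle+\theta t\|d\|\ge0$ for some $y^*\in\Sigma$. With $g=y^*\circ G$, we obtain

$$h(td)-\theta t\|d\|\le g(td)\le\sum_jp_jg(x_j)\le\sum_jp_jh(x_j)-\lambda t.$$

Division by $t$ gives (4). ∎

**Lemma 3** *Let $\dim Y=m<\infty$ and $c>0$. There are $k\le m$, weights $w_1,\dots,w_k>0$ with sum one, and sequences $x_j^n\to0$ in $U\setminus\{0\}$, such that the limits $s_j=\lim_nF(x_j^n)/\|x_j^n\|$ exist and $\sum_jw_js_j\le-ce$.*

**Proof** Order intervals in $Y$ are compact, and so is $\Sigma$. Hence the set $S$ of cluster points of $F(x)/\|x\|$, as $x\to0$, is nonempty and compact. Lemma 1 and the minimax theorem give

$$-c=\max_{y^*\in\Sigma}\min_{s\in S}\langle y^*,s\rangle=\min_{s\in\operatorname{conv}S}\max_{y^*\in\Sigma}\langle y^*,s\rangle.$$

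A minimizer $\overline s$ on the right satisfies $\overline s\le-ce$. It is not interior to $\operatorname{conv}S$, because moving in the direction $-e$ lowers the maximum. Carathéodory's theorem, applied in a supporting hyperplane at $\overline s$, represents $\overline s$ by at most $m$ points of $S$. ∎

The last lemma provides a family of piecewise linear problems.

**Lemma 4** *Let $b_1,\dots,b_k\in B^*$, $v\in\theta B^*$ and $\dim Y\ge k$. There is a $\theta$-admissible pair, with $G$ linear and $H(x)=\max_j\langle b_j,x\rangle\,e$, such that*

$$c(G,H)\ge\inf_{a\in\operatorname{aff}\{b_j\}}\max_j\|v+b_j-a\|.$$

*For $Y=\mathbb R^k$, there is such a pair with*

$$c(G,H)=\min_{a\in\operatorname{conv}\{b_j\}}\max_j\|v+b_j-a\|.$$

**Proof** Since $\Sigma$ separates points, it contains linearly independent elements $y_1^*,\dots,y_k^*$. Choose biorthogonal vectors $y_1,\dots,y_k\in Y$. Replacing $y_k$ by $e-\sum_{j<k}y_j$ preserves biorthogonality and makes their sum equal to $e$. Set

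$$G(x):=\sum_j\langle b_j-v,x\rangle y_j.$$

If $j$ maximizes $\langle b_j,x\rangle$, then $\langle y_j^*,F(x)\rangle=-\langle v,x\rangle\ge-\theta\|x\|$. The pair is therefore admissible. For $y^*\in\Sigma$, the point $a=\sum_j\langle y^*,y_j\rangle b_j$ lies in $\operatorname{aff}\{b_j\}$, and

$$\langle y^*,F(x)\rangle=-\max_j\langle v+b_j-a,x\rangle.$$

Lemma 1 gives the first assertion. In $\mathbb R^k$, use the canonical bases. Then $a$ ranges exactly over $\operatorname{conv}\{b_j\}$. ∎

**Example 1** *Let $X$ be the Euclidean plane, $Y=\mathbb R^2$, and*

$$G(x)=(x_1-\theta x_2,\ -x_1-\theta x_2),\qquad H(x)=(|x_1|,|x_1|).$$

*One component of $F(x)$ always equals $-\theta x_2$, so this pair is $\theta$-admissible. Its certified tolerance is*

$$\min_{|s|\le1}\sqrt{(1+|s|)^2+\theta^2}=\sqrt{1+\theta^2}.$$

## 3. Necessary optimality conditions with a single multiplier

We first show that no choice of the norm or of the cone avoids the loss seen in Example 1.

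**Theorem 1** *If $\dim X\ge2$ and $\dim Y\ge2$, then*

$$\Phi(X,Y,\theta)\ge\sqrt{1+\theta^2},\quad\forall\theta\ge0.$$

*This remains true when $G$ is required to be linear and $H$ to have the form $|\langle u,\cdot\rangle|e$.*

**Proof** Put $\varrho=\sqrt{1+\theta^2}$, and let $E$ be a two-dimensional subspace of $X^*$. We apply Lemma 4 with $b_1=u$ and $b_2=-u$. For each $\lambda\in(0,\varrho)$, it suffices to find $u,v\in E$ with $\|u\|\le1$, $\|v\|\le\theta$ and

$$\max\{\|v+(s+1)u\|,\ \|v+(s-1)u\|\}\ge\lambda,\quad\forall s\in\mathbb R.\tag{5}$$

For $\theta=0$, any unit vector $u$ works. Assume that $\theta>0$.

A - **Smooth norms**

Suppose that the unit ball $D$ of $E\cong\mathbb R^2$ has a smooth boundary of positive curvature. Let $p(\varphi)$ be the boundary point whose Euclidean outer normal has angle $\varphi$. Let $u(\varphi)$ be the positively oriented tangent vector there, scaled to have norm one in $E$. Then $p'$ is parallel to $u$, and $u$ runs once around the boundary of $D$. With $\omega=\det(u,u')>0$, we have

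$$\operatorname{area}D=\frac12\int_0^{2\pi}\omega\,d\varphi.$$

The point $\theta p(\varphi)+tu(\varphi)$ has norm less than $\varrho$ exactly for $t$ in an interval $(-t_-(\varphi),t_+(\varphi))$ containing $0$. Each point outside $\theta D$ lies on exactly one forward tangent ray of $\theta D$, and on exactly one backward tangent ray. The Jacobian of $(\varphi,t)\mapsto\theta p+tu$ has absolute value $|t|\omega$. Computing the area of $\varrho D\setminus\theta D$ with each family of rays gives

$$\frac12\int_0^{2\pi}t_\pm^2\,\omega\,d\varphi=(\varrho^2-\theta^2)\operatorname{area}D=\frac12\int_0^{2\pi}\omega\,d\varphi.$$

Hence $t_+^2+t_-^2\le2$ for some $\varphi$, and for this angle $t_++t_-\le2$. The open interval $(-t_-,t_+)$ cannot contain both $s-1$ and $s+1$. Thus (5) holds with $u=u(\varphi)$ and $v=\theta p(\varphi)$, even for $\lambda=\varrho$.

B - **Arbitrary norms**

Choose a norm $|\cdot|$ as in Step A such that $\|\cdot\|\le|\cdot|\le(\varrho/\lambda)\|\cdot\|$ on $E$. The vectors obtained for $|\cdot|$ satisfy all the requirements for $\|\cdot\|$. ∎

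In the opposite direction, the sufficient condition always becomes necessary after an enlargement that does not depend on $G$.

**Theorem 2** *For all $X$, $Y$ and $\theta\ge0$, one has $\Phi(X,Y,\theta)\le\theta+2$. If $\dim Y=m<\infty$, then*

$$\Phi(X,Y,\theta)\le\theta+2-\frac2m,$$

*with equality for $X=\ell_\infty^{m+1}$, whatever the cone $K$.*

**Proof** We prove the two upper bounds and then the equality.

A - **Arbitrary objective spaces**

The right-hand side of (4) is at most $\theta+2$. Hence the convex set

$$\operatorname{conv}\{F(x)/\|x\|:x\in U\setminus\{0\}\}+(\theta+2)e$$

does not meet $-\operatorname{int}K$. By separation, some $y^*\in\Sigma$ is nonnegative on it. Lemma 1 gives $c\le\theta+2$.

B - **Objective spaces of dimension $m$**

Assume that $c>0$, and take the data of Lemma 3, numbered so that $w_1\ge1/m$. Replace the first sequence by a subsequence, so that $\|x_1^n\|/\|x_j^n\|\to0$ for $j\ge2$. The limits $s_j$ do not change. Thus Lemma 2 applies to $x_1^n,\dots,x_k^n$ with $\lambda=c-o(1)$.

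We omit the index $n$, and write $z=td$ and $p_j=tw_j/\|x_j\|$. Then $p_1\to1$, $\|z\|\le t$ and $p_j\|x_j\|=tw_j$. Since $h$ is 1-Lipschitz on $U$, (4) yields

$$c-o(1)\le\theta+\frac1t\sum_jp_j\|x_j-z\|.$$

From $x_1-z=(1-p_1)x_1-\sum_{j\ge2}p_jx_j$, we get

$$p_1\|x_1-z\|\le(1-p_1)t+(1-w_1)t.$$

The triangle inequality also gives

$$\sum_{j\ge2}p_j\|x_j-z\|\le(1-w_1)t+(1-p_1)t.$$

In the limit, $c\le\theta+2(1-w_1)\le\theta+2-2/m$.

C - **Equality**

In $X^*=\ell_1^{m+1}$, let $b_1,\dots,b_m$ be the first $m$ canonical vectors, and let $v$ be $\theta$ times the last one. If $a=\sum_ja_jb_j$ and $\sum_ja_j=1$, then $\|v+b_j-a\|\ge\theta+2|1-a_j|$. Some $a_j$ is at most $1/m$, so Lemma 4 completes the proof. ∎

For $m=1$ there is no loss, in agreement with the scalar theory. At the other extreme, the bound $\theta+2$ is attained on the real line.

**Example 2** *Let $X=\mathbb R$. Let $Y$ be the space of convergent sequences, with its usual norm and order and with $e=(1,1,\dots)$. Define $G$ and $H$ by the components*

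$$g_k(x)=\max\{-3x,\ (2^{-k}-1)x-2^{-2k-1}\}-\theta x,\qquad h_k(x)=|x-2^{-k}|-2^{-k},\qquad k\ge1.$$

*Write $f_k=g_k-h_k$ and $f_\infty=\lim_kf_k$. For $x\le0$, all $f_k(x)$ are nonnegative. For $2^{-k-1}\le x\le2^{-k}$,*

$$f_k(x)+\theta x\ge2^{-k}x-2^{-2k-1}\ge0.$$

*The pair is therefore $\theta$-admissible.*

*For each $k\in\mathbb N\cup\{\infty\}$, we have $f_k(x)/x\to-\theta-2$ as $x\downarrow0$, and these quotients are uniformly bounded. The elements of $\Sigma$ are the probability measures on $\mathbb N\cup\{\infty\}$. Dominated convergence, Lemma 1 and Theorem 2 give $c(G,H)=\theta+2$.*

We now determine the threshold for an individual decision space. Define

$$R_m(\theta):=\sup\ \min_{a\in\operatorname{conv}\{b_j\}}\ \max_{j\le m}\|v+b_j-a\|,$$

where the supremum is over $b_1,\dots,b_m\in B^*$ and $v\in\theta B^*$. We also need the asymptotic version

$$\widehat R_m(\theta):=\sup\ \min_{a\in\operatorname{conv}\{b_j\}}\ \max_{j\le m}\ \limsup_n\|v+b_j^n-a\|.$$

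Here the supremum is over $v\in\theta B^*$ and over sequences $(b_j^n)_n$ in $B^*$ with weak\* limits $b_j$. Both quantities are nondecreasing in $m$. Put $R=\sup_mR_m$ and $\widehat R=\sup_m\widehat R_m$.

The number $R(0)$ is the largest factor by which the radius of a finite subset of $X^*$ can grow when the centre is required to lie in its convex hull. By Lemma 4, every normed space satisfies

$$R_m(\theta)\le\Phi(X,\mathbb R^m,\theta).\tag{6}$$

**Theorem 3** *Suppose that $B^*$ is weak\* sequentially compact, as is the case when $X$ is separable or $X^*$ is reflexive. Let $\theta\ge0$.*

*(i) If $\dim Y=m<\infty$, then $\Phi(X,Y,\theta)\le\widehat R_m(\theta)$. Moreover,*

$$\Phi(X,\theta)=\sup_m\Phi(X,\mathbb R^m,\theta)=\widehat R(\theta).$$

*(ii) If $\dim X<\infty$, then $\Phi(X,\mathbb R^m,\theta)=R_m(\theta)$ for every $m$.*

*(iii) If $X^*$ is reflexive, then $\Phi(X,\theta)=R(\theta)$.*

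**Proof** We first extract a configuration in $X^*$ from a given problem. We then build a problem from a given configuration. Finally, we replace sequences by finite sets.

A - **From a problem to a configuration**

Let $\dim Y=m$, let $(G,H)$ be $\theta$-admissible with $c>0$, and fix $\eta>0$. Take the data of Lemma 3, and put

$$d_j^n=\frac{x_j^n}{\|x_j^n\|},\qquad D_n=\sum_jw_jd_j^n.$$

Since $\Sigma$ and $[-e,e]$ are compact, there is a finite family $\mathcal H\subseteq\{y^*\circ H:y^*\in\Sigma\}$ with the following property: for each $y^*\in\Sigma$, some $h\in\mathcal H$ satisfies $|\langle y^*,H(x)\rangle-h(x)|\le\eta\|x\|$ on $U$.

For $h\in\mathcal H$, choose $b_{j,h}^n\in\partial h(x_j^n)$, and set

$$J_n(h,a):=\sum_jw_j\frac{h(x_j^n)}{\|x_j^n\|}-\langle a,D_n\rangle.$$

Passing to a subsequence, we arrange that:

- each sequence $(b_{j,h}^n)_n$ has a weak\* limit $b_{j,h}\in\partial h(0)$;
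- $\sum_jw_jF(x_j^n)/\|x_j^n\|\le-(c-\eta)e$ for all $n$;
- $|J_n(h,a)-J_{n'}(h,a)|\le\eta$ for all $n,n'$, all $h\in\mathcal H$ and all $a\in\operatorname{conv}\{b_{j,h}:j\le k\}$.

The last requirement concerns only finitely many bounded real sequences, since $J_n(h,\cdot)$ is affine.

Let $\beta$ be the distance from $0$ to $\operatorname{conv}\{D_n:n\ge1\}$. By separation, there is $v\in\theta B^*$ with $\langle v,D_n\rangle\ge\theta\beta$ for all $n$. Choose a finite convex combination $d=\sum_n\mu_nD_n$ with $\theta\|d\|\le\theta\beta+\eta$.

Apply Lemma 2 to the points $x_j^n$ with the weights $\mu_nw_j$. Replacing the resulting function by a member $h$ of $\mathcal H$ changes (4) by at most $2\eta$. We fix this $h$ and drop it from the subscripts. For $a\in\operatorname{conv}\{b_j\}\subseteq\partial h(0)$, we have $h(td)/t\ge\langle a,d\rangle$. Therefore, for every $n$,

$$c-3\eta\le\theta\beta+\eta+\sum_{n'}\mu_{n'}J_{n'}(h,a)\le\theta\beta+2\eta+J_n(h,a).$$

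Since $h(x_j^n)\le\langle b_j^n,x_j^n\rangle$, it follows that

$$\sum_jw_j\langle v+b_j^n-a,d_j^n\rangle\ge c-5\eta,\quad\forall n,\ \forall a\in\operatorname{conv}\{b_j\}.\tag{7}$$

Thus $c-5\eta\le\widehat R_m(\theta)$. This proves the upper bounds in (i). In finite dimension, $\widehat R_m=R_m$, so (ii) follows from (6).

B - **From a configuration to a problem**

Take $v$ and finitely many sequences $b_j^n\to b_j$ as in the definition of $\widehat R$. Let $\varrho$ be the value of the minimum there. Fix $\eta>0$ and an integer $N\ge1$.

Let $a_1,\dots,a_P$ be an $\eta$-net in $\operatorname{conv}\{b_j\}$. For each $p\le P$, choose $j(p)$ with

$$\limsup_n\|v+b_{j(p)}^n-a_p\|\ge\varrho.$$

Partition the positive integers into infinite sets $I_{p,i}$, with $p\le P$ and $i\le N$. For $n\in I_{p,i}$, put $\overline u_n=b_{j(p)}$. Inductively, choose a sufficiently late term $u_n$ of the $j(p)$-th sequence, and then a unit vector $d_n\in X$, so that

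$$|\langle u_n-\overline u_n,d_l\rangle|\le\frac1n\quad(l<n),\qquad\langle v+u_n-a_p,d_n\rangle\ge\varrho-\eta.\tag{8}$$

Set $\alpha_0=1$, $t_n=\alpha_{n-1}/2$ and $\alpha_n=t_n/n$. The functions

$$h_{p,i}(x):=\max\Big\{\langle b_{j(p)},x\rangle,\ \sup_{n\in I_{p,i}}\big(\langle u_n,x\rangle-\alpha_n\big)\Big\}$$

are convex and 1-Lipschitz, and they vanish at $0$. In $Y=\mathbb R^{PN}$, define

$$G(x):=\big(h_{p,i}(x)-\langle v,x\rangle\big)_{p,i},\qquad H(x):=\Big(\max_{p,i}h_{p,i}(x)\Big)e.$$

One component of $F(x)$ always equals $-\langle v,x\rangle$, so the pair is $\theta$-admissible.

Let $x_n=t_nd_n$. For $l\ne n$, we have

$$\langle u_l-\overline u_l,x_n\rangle-\alpha_l\le t_n/n.$$

For $l<n$, this follows from $\alpha_l\ge2t_n$. For $l>n$, it follows from (8). Hence $h_{p,i}(x_n)-\langle b_{j(p)},x_n\rangle$ is at most $t_n/n$ when $n\notin I_{p,i}$, and it is at most $2t_n$ in any case. Also,

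$$\max_{p,i}h_{p,i}(x_n)\ge\langle u_n,x_n\rangle-t_n/n.$$

Given $y^*=(y_{p,i})\in\Sigma$, put $a=\sum_{p,i}y_{p,i}b_{j(p)}$. Choose $p$ with $\|a-a_p\|\le\eta$, and then $i$ with $y_{p,i}\le1/N$. For $n\in I_{p,i}$, we obtain

$$\frac{\langle y^*,F(x_n)\rangle}{t_n}\le\langle a-v-u_n,d_n\rangle+\frac2N+\frac2n\le-\varrho+2\eta+\frac2N+\frac2n.$$

Lemma 1 gives $c(G,H)\ge\varrho-2\eta-2/N$. This completes the proof of (i).

C - **The reflexive case**

Return to (7). The sequences $b_j^n$ now converge weakly. Along a subsequence, each $d_j^n$ also converges weakly in $X^{**}$, to some $d_j$. Given $N$, there are indices $n_1<\dots<n_N$ such that

$$|\langle b_l^{n_p}-b_l,d_j^{n_i}\rangle|\le\eta,\quad\forall j,l,\ \forall p\ne i.\tag{9}$$

Indeed, choose them inductively, requiring in addition that $|\langle b_l^{n_p}-b_l,d_j\rangle|<\eta$ for all $j,l$. At each stage, the two weak convergences show that every sufficiently large index is suitable.

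Let $a'=\sum_{l,p}\nu_{l,p}b_l^{n_p}$ be a convex combination, and put $a=\sum_{l,p}\nu_{l,p}b_l$. Choose $i$ with $\sum_l\nu_{l,i}\le1/N$. By (9), $\langle a'-a,d_j^{n_i}\rangle\le\eta+2/N$ for all $j$. Together with (7), this gives

$$\max_j\|v+b_j^{n_i}-a'\|\ge c-6\eta-\frac2N.$$

The finite set $\{b_l^{n_p}\}$ therefore shows that $R(\theta)\ge c-6\eta-2/N$. In view of (6), assertion (iii) follows. ∎

Our first consequence is that inner product spaces attain the lower bound of Theorem 1.

**Corollary 1** *If $X$ is an inner product space, $\dim X\ge2$ and $2\le\dim Y<\infty$, then*

$$\Phi(X,Y,\theta)=\sqrt{1+\theta^2}.$$

*Conversely, if $\dim X\ge3$ and $\Phi(X,0)=1$, then $X$ is an inner product space.*

**Proof** In the Hilbert space $X^*$, let $a$ be the projection of $v$ onto $\operatorname{conv}\{b_j\}$. Since $\langle b_j-a,v-a\rangle\le0$,

$$\|v+b_j-a\|^2\le1+2\langle a,v-a\rangle+\|v-a\|^2=1+\|v\|^2-\|a\|^2.$$

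Thus $R(\theta)\le\sqrt{1+\theta^2}$, and Theorems 1 and 3 give the equality.

For the converse, we use a theorem of Klee (1960). It states that a normed space of dimension at least three is an inner product space if every set contained in a ball of radius less than one is contained in a unit ball centred in its convex hull.

By (6), $R(0)\le1$. Approximating bounded sets by finite subsets shows that every three-dimensional subspace of $X^*$ has Klee's property. Hence $X^*$ satisfies the parallelogram law, and so does $X\subseteq X^{**}$. ∎

We shall use the following observation several times. Given $v$ and a finite set $\{b_j\}$, the minimax theorem provides a random element $b$ of this set such that

$$\min_{a\in\operatorname{conv}\{b_j\}}\max_j\|v+b_j-a\|=\min_{a\in\operatorname{conv}\{b_j\}}\mathbb E\|v+b-a\|\le\mathbb E\|v+b-\mathbb Eb\|.\tag{10}$$

The next corollary identifies the spaces in which, for fixed $\theta>0$, the loss is $o(L)$ as $L\to0$.

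**Corollary 2** *One has $\Phi(X,\theta)-\theta\to0$ as $\theta\to\infty$ if and only if $X$ is uniformly convex.*

**Proof** If $X$ is uniformly convex, then $X^*$ is reflexive and uniformly smooth. Thus

$$\rho(s):=\sup\Big\{\tfrac12\big(\|v+u\|+\|v-u\|\big)-1:\ v\in B^*,\ u\in sB^*\Big\}=o(s)\quad\text{as }s\downarrow0.$$

Let $b'$ be an independent copy of $b$ in (10). Jensen's inequality and the symmetry of $b-b'$ give

$$\mathbb E\|v+b-\mathbb Eb\|\le\mathbb E\|v+b-b'\|\le\theta+\theta\rho(2/\theta).$$

Since $R_1(\theta)=\theta$, Theorem 3 yields $0\le\Phi(X,\theta)-\theta\le\theta\rho(2/\theta)\to0$.

Suppose now that $X$ is not uniformly convex. For some $\delta\in(0,1]$, there are $d,z\in X$ with $\|d\pm z\|=1$ and $\|z\|\ge\delta$, and with $\|d\|\ge1/2$ arbitrarily close to $1$.

Write $z=sd+y$, with $s\in\mathbb R$. The equality $\|d+z\|=\|d-z\|$ implies that $\|y\|\ge\min\{|s|,1\}\|d\|$. Hence either $\|z\|\le2\|y\|$ or $\|y\|\ge1/2$. It follows that $\operatorname{dist}(z,\mathbb Rd)\ge\delta/2$.

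Choose $u\in B^*$ with $\langle u,d\rangle=0$ and $\langle u,z\rangle\ge\delta/2$, and choose $v\in\theta B^*$ with $\langle v,d\rangle=\theta\|d\|$. For all $a\in[-u,u]$,

$$\tfrac12\langle v+u-a,d+z\rangle+\tfrac12\langle v-u-a,d-z\rangle\ge\theta\|d\|+\delta/2.$$

Letting $\|d\|\to1$, we obtain $\Phi(X,\theta)\ge R_2(\theta)\ge\theta+\delta/2$ for every $\theta$. ∎

For $1<p<\infty$ and $p'=p/(p-1)$, the norm of $\xi\mapsto\xi-\int_0^1\xi$ on $L_p[0,1]$ is

$$\Lambda_p=\Lambda_{p'}=\max_{0\le s\le1}\big(s^{p-1}+(1-s)^{p-1}\big)^{1/p}\big(s^{p'-1}+(1-s)^{p'-1}\big)^{1/p'},$$

see Franchetti (1990).

**Corollary 3** *If $X=\ell_p$ or $X=L_p[0,1]$, with $1<p<\infty$, then $\Phi(X,0)=\Lambda_p$.*

**Proof** In (10), Fubini's theorem gives $\mathbb E\|b-\mathbb Eb\|^{p'}\le\Lambda_p^{p'}\,\mathbb E\|b\|^{p'}$. Hence $R(0)\le\Lambda_p$.

For the reverse inequality, take all coordinate permutations of a unit vector $\xi\in\ell_{p'}^N\subseteq X^*$. By convexity and symmetry, their average $\overline\xi$ is a best centre in their convex hull. Thus $R(0)\ge\|\xi-\overline\xi\|$. By the density of step functions, the supremum of these numbers over $N$ and $\xi$ is $\Lambda_p$. It remains to apply Theorem 3 (iii). ∎

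The following example shows that reflexivity cannot be removed from Theorem 3 (iii). It relies on two classical results.

- There are a nonreflexive Banach space $E$ and $\delta>0$ such that $\min_{\pm}\|x\pm y\pm z\|\le3-\delta$ for all $x,y,z$ in the unit ball, the two signs being independent (James, 1974).
- In every nonreflexive Banach space, for each $n$, the unit ball contains vectors $x_1^n,\dots,x_n^n$ such that $\|\sum_{j\ge k}x_j^n-\sum_{j<k}x_j^n\|>n-1/n$ for all $k\le n$ (James, 1964; Schäffer and Sundaresan, 1970).

**Example 3** *There is a separable normed space $X$ with $R(0)<2=\Phi(X,0)$.*

Indeed, take $E$ and $x_j^n\in E$ as above, and a free ultrafilter $\mathcal U$. On the space $X$ of finitely supported sequences, put

$$\|\xi\|:=\lim_{n\to\mathcal U}\Big\|\sum_j\xi_jx_j^n\Big\|,\qquad\langle u_k,\xi\rangle:=\sum_{j\ge k}\xi_j-\sum_{j<k}\xi_j.$$

A functional norming the $k$-th signed sum in $E$ takes a value greater than $1-1/n$ on each signed term. Hence $|\langle u_k,\xi\rangle|\le\|\xi\|$. Since the $u_k$ separate points, $\|\cdot\|$ is a norm.

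The sequence $u_k$ converges weak\* to $-u_1$. The functional $u_k+u_1$ takes the value $2$ at the $k$-th canonical vector, which has norm one. Thus $\widehat R_1(0)=2$, and Theorems 2 and 3 give $\Phi(X,0)=2$.

The inequality of James passes from $E$ to $X$. Let $b$ be a finitely valued random element of $B^*$, and let $\varrho<\mathbb E\|b-\mathbb Eb\|$. Choose unit vectors $d(b)$ with $\mathbb E\langle b-\mathbb Eb,d(b)\rangle\ge\varrho$. For independent copies $b_1,\dots,b_4$ of $b$ and $d_j=d(b_j)$, we have

$$\mathbb E\langle b_j,d_j\rangle\ge\varrho-1,\qquad-\mathbb E\langle b_i,d_j\rangle\ge\varrho-1\quad(i\ne j).$$

Apply $b_1,\dots,b_4$, respectively, to the vectors

$$d_1-d_2-d_3,\qquad-d_1+d_2-d_3,\qquad-d_1-d_2+d_3,\qquad-d_1-d_2-d_3.$$

The sum of their norms is at most $12-\delta$. Taking expectations gives $12(\varrho-1)\le12-\delta$. By (10), $R(0)\le2-\delta/12$.

**Remark 2** *All the lower bounds of this section apply to $(P)$: take $C=X$, $Z=\mathbb R$, $G_1\equiv-1$ and $H_1\equiv0$, which forces $z^*=0$. With active constraints, no finite upper bound holds without further assumptions. For the minimization of $Mx$ subject to $x^2\le0$, with $H=H_1=0$, inclusion (1) at the solution requires $\varepsilon\ge|M|$.*

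## 4. Sufficient optimality conditions with few levels

We turn to the second question. Let $A\subseteq(0,\infty)$ satisfy $\inf A=0$. We measure its gaps near zero by

$$q(A):=\liminf_{s\downarrow0}\frac{\sup\,(A\cap(0,s])}{\inf\,(A\cap[s,\infty))}\in[0,1].$$

This number is invariant under dilations of $A$, so the normalization $L=1$ remains harmless. The relevant constant of the decision space is

$$\tau(X):=\widehat R_1(0)=\sup\Big\{\limsup_n\|b_n-b\|:\ b_n\in B^*,\ b_n\to b\text{ weak}^*\Big\}.$$

**Theorem 4** *Suppose that $B^*$ is weak\* sequentially compact, and put*

$$\kappa:=\tau(X)\,\frac{1-\sqrt{q(A)}}{1+\sqrt{q(A)}}.$$

*(i) Let $0$ be feasible for $(P)$, and let $\varepsilon\in K$, $y^*\in\Sigma$ and $z^*\in K_Z^*$. Assume that $\langle z^*,G_1(0)-H_1(0)\rangle=0$, that $y^*\circ H+z^*\circ H_1$ is 1-Lipschitz near $0$, and that (1) holds at $\overline x=0$ for all $\alpha\in A$. Then $0$ is $(\varepsilon+\lambda e)$-weak local quasi-efficient for every $\lambda>\kappa$.*

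*(ii) For every $Y$ and every $\lambda\in[0,\kappa)$, there is an unconstrained problem with 1-Lipschitz data which satisfies these assumptions with $\varepsilon=0$, but for which $0$ is not $\lambda e$-weak local quasi-efficient.*

**Proof** We establish the estimate first and then construct the extremal problem.

A - **The estimate**

Let $h$ and $g$ be the convex functions on the left and on the right of (1), shifted by constants so as to vanish at $0$. Suppose that the conclusion fails for some $\lambda>\kappa$. By feasibility and complementarity, there are nonzero points $x_n\to0$ such that

$$\Delta_n:=h(x_n)-g(x_n)>\lambda\|x_n\|.$$

Choose $b_n\in\partial h(x_n)$. Along a subsequence, $b_n\to b\in\partial h(0)$ weak\*. Put

$$\alpha_n=\langle b_n,x_n\rangle-h(x_n),\qquad\beta_n=h(x_n)-\langle b,x_n\rangle,\qquad\sigma_n=\alpha_n+\beta_n=\langle b_n-b,x_n\rangle.$$

These numbers are nonnegative, and $\alpha_n\to0$. If $\alpha_n=0$, then $b_n\in\partial_\alpha g(0)$ for all $\alpha\in A$, which gives $\Delta_n\le0$. Hence $\alpha_n>0$.

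For large $n$, choose $\alpha_n^-\le\alpha_n\le\alpha_n^+$ with $\alpha_n^\pm\in A$, so that $q_n=\alpha_n^-/\alpha_n^+$ satisfies $\liminf_nq_n\ge q(A)$. Let $s_n=\alpha_n^-/\alpha_n$. By (2),

$$b_n\in\partial_{\alpha_n^+}h(0),\qquad s_nb_n+(1-s_n)b\in\partial_{\alpha_n^-}h(0).$$

Using (1) and evaluating at $x_n$, we obtain

$$\Delta_n\le\alpha_n^+-\alpha_n,\qquad\Delta_n\le(1-s_n)\beta_n.$$

In particular, $\beta_n>\Delta_n$. The inequalities between the geometric, arithmetic and harmonic means now give

$$q_n=\frac{\alpha_n}{\alpha_n^+}\,s_n\le\Big(1-\frac{\Delta_n}{\alpha_n+\Delta_n}\Big)\Big(1-\frac{\Delta_n}{\beta_n}\Big)\le\Big(1-\frac{2\Delta_n}{\sigma_n+\Delta_n}\Big)^2.$$

Therefore,

$$\lambda<\frac{\Delta_n}{\|x_n\|}\le\frac{\sigma_n}{\|x_n\|}\,\frac{1-\sqrt{q_n}}{1+\sqrt{q_n}}\le\|b_n-b\|\,\frac{1-\sqrt{q_n}}{1+\sqrt{q_n}}.$$

The upper limit of the last expression is at most $\kappa$, a contradiction.

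B - **The extremal problem**

Let $0\le\lambda<\kappa$. Choose $\sigma\in(0,\tau(X))$ and $s\in(\sqrt{q(A)},1)$ with $\sigma(1-s)/(1+s)>\lambda$.

There are $u_n,b\in B^*$ and unit vectors $d_n\in X$ such that

$$\langle u_n-b,d_n\rangle=\sigma,\qquad|\langle u_n-b,d_l\rangle|\le\frac1n\quad(l<n).$$

To obtain them, take a weak\* convergent sequence in $B^*$ whose terms lie at distance greater than $\sigma$ from its limit $b$. Select terms inductively, as in (8), and move each selected term towards $b$ until the first equality holds.

Since $s^2>q(A)$, there are arbitrarily small $\alpha>0$ with $A\cap(s\alpha,\alpha/s)=\emptyset$. Choose such numbers $\alpha_n$, with $\alpha_n\le\alpha_{n-1}/n$ for $n\ge2$. Define

$$h(x):=\max\Big\{\langle b,x\rangle,\ \sup_n\big(\langle u_n,x\rangle-\alpha_n\big)\Big\},$$

$$g(x):=\sup\{\langle a,x\rangle-\alpha:\ \alpha\in A,\ a\in\partial_\alpha h(0)\}.$$

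The function $h$ is convex and 1-Lipschitz on $X$, so $\partial_\alpha h(0)\subseteq B^*$. Hence $g$ is also convex and 1-Lipschitz. Both functions vanish at $0$. By construction, $\partial_\alpha h(0)\subseteq\partial_\alpha g(0)$ for all $\alpha\in A$. We take $G=g\,e$ and $H=h\,e$.

C - **Failure of quasi-efficiency**

Put $r_n=\alpha_{n-1}/2$. As in Step B of Theorem 3,

$$(\sigma t-\alpha_n)^+\le h(td_n)-t\langle b,d_n\rangle\le(\sigma t-\alpha_n)^++\frac tn,\qquad0\le t\le r_n.\tag{11}$$

Let $t_n=\alpha_n(1+1/s)/\sigma$ and $x_n=t_nd_n$. We consider only large $n$, for which $t_n\le r_n$.

Take $\alpha\in A$ and $a\in\partial_\alpha h(0)$, and set $p=\langle a-b,d_n\rangle-1/n$. By (11),

$$pt-\alpha\le(\sigma t-\alpha_n)^+,\qquad0\le t\le r_n.$$

There are two cases.

- If $\alpha\le s\alpha_n$, the choice $t=\alpha_n/\sigma$ gives $p\le\sigma\alpha/\alpha_n$. Hence $pt_n-\alpha\le\alpha/s\le\alpha_n$.
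- If $\alpha\ge\alpha_n/s$, the choice $t=r_n$ gives $p\le\sigma+\alpha/r_n$. Hence
$$pt_n-\alpha\le\sigma t_n-\frac{\alpha_n}s\Big(1-\frac{t_n}{r_n}\Big)=\alpha_n+\frac{\alpha_n}{sr_n}\,t_n.$$

Since $\alpha_n/r_n\to0$, taking the supremum over $\alpha$ and $a$ yields $g(x_n)-\langle b,x_n\rangle\le\alpha_n+o(t_n)$. By (11), $h(x_n)-\langle b,x_n\rangle\ge\alpha_n/s$. It follows that

$$\liminf_n\frac{h(x_n)-g(x_n)}{\|x_n\|}\ge\sigma\,\frac{1-s}{1+s}>\lambda.$$

Thus $F(x_n)+\lambda\|x_n\|e\in-\operatorname{int}K$ for large $n$, while $x_n\to0$. ∎

**Example 4** *Let $X$ be an infinite-dimensional Hilbert space. If $b_n\to b$ weakly in $B^*$, then $\limsup_n\|b_n-b\|^2\le1-\|b\|^2$. Together with an orthonormal sequence, this shows that $\tau(X)=1$. Checking (1) at the levels $1/k$ therefore costs an arbitrarily small enlargement of $\varepsilon$. For the levels $4^{-k}$, the exact threshold is $\kappa=1/3$. For the levels $1/k!$, it is $\kappa=1$.*

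**Corollary 4** *Let $X$ be separable or reflexive. The conclusion of Theorem 4 (i) holds for every $\lambda>0$, in all problems satisfying its assumptions, if and only if $\dim X<\infty$ or $q(A)=1$.*

**Proof** In finite dimension, $\tau(X)=0$. Otherwise, $B^*$ contains a sequence whose terms are at mutual distance at least $1/2$, and a weak\* convergent subsequence shows that $\tau(X)>0$. Hence $\kappa=0$ exactly in the stated cases. ∎

## 5. Conclusion

For unconstrained problems with locally Lipschitz data, the sufficient condition of Gadhi and Zerrifi (2025) becomes necessary after an enlargement of $\varepsilon$ that does not depend on the convex part $G$. When both spaces have dimension at least two, no threshold below $\sqrt{\theta^2+L^2}$ works for all such problems. For finite-dimensional objective spaces, inner product spaces attain this bound, and Theorem 3 gives the exact worst case over all dimensions in every separable or reflexive decision space. In these spaces, Theorem 4 also settles how far the interval of levels can be reduced.

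Three questions remain open. We have not found a general formula for $\Phi(X,\mathbb R^m,\theta)$ with fixed $m$ and infinite-dimensional $X$. Theorems 3 and 4 do not cover dual balls that fail to be weak\* sequentially compact. Finally, the sharp enlargement for constrained problems, under a quantitative constraint qualification, is still to be determined.

## 6. References

Amir, D. and Franchetti, C. (1984) The radius ratio and convexity properties in normed linear spaces. *Trans. Amer. Math. Soc.* 282: 275-291.

Aubin, J.-P. and Ekeland, I. (1976) Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* 1: 225-245.

Bomze, I. M. and Lemaréchal, C. (2010) Necessary conditions for local optimality in difference-of-convex programming. *J. Convex Anal.* 17: 673-680.

Borwein, J. M. and Fabian, M. (1993) On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability. *Canad. J. Math.* 45: 1121-1134.

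Dür, M. (2003) A parametric characterization of local optimality. *Math. Methods Oper. Res.* 57: 101-109.

Franchetti, C. (1990) The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Boll. Un. Mat. Ital. B (7)* 4: 803-821.

Gadhi, N. A. and Zerrifi, I. A. (2025) Optimality conditions for ε-weak local quasi-efficient solutions of D.C. vector optimization problems. *Control and Cybernetics* 54: 289-308.

Hiriart-Urruty, J.-B. (1989) From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality. In: F. H. Clarke, V. F. Dem'yanov and F. Giannessi, eds., *Nonsmooth Optimization and Related Topics*. Springer, Boston, MA.

James, R. C. (1964) Uniformly non-square Banach spaces. *Ann. of Math.* 80: 542-550.

James, R. C. (1974) A nonreflexive Banach space that is uniformly nonoctahedral. *Israel J. Math.* 18: 145-155.

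Klee, V. (1960) Circumspheres and inner products. *Math. Scand.* 8: 363-370.

Loridan, P. (1982) Necessary conditions for ε-optimality. *Math. Progr. Stud.* 19: 140-152.

Luderer, B. and Rösiger, R. (1990) On Shapiro's results in quasidifferential calculus. *Math. Programming* 46: 403-407.

Nordlander, G. (1960) The modulus of convexity in normed linear spaces. *Ark. Mat.* 4: 15-17.

Schäffer, J. J. and Sundaresan, K. (1970) Reflexivity and the girth of spheres. *Math. Ann.* 184: 163-168.

Tuyen, N. V., Dao, M. N. and Nghi, T. V. (2026) A proximal subgradient algorithm for constrained multiobjective DC-type optimization. Preprint, arXiv:2512.24717.
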